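# A short proof of the robustness gap between gradient descent and sign gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) and sign gradient descent (signGD) can fit the same data almost equally well and still differ in robustness. Ma, Pan and Farahmand (2023) established this for a three-dimensional regression task with one irrelevant frequency. Their proof tabulates the possible updates and follows the iterates through two partitions of the plane. We give a short proof that needs neither the table nor the partitions. One recursion describes all updates, and one linear function of the weights controls the irrelevant weight during both the descent and the final oscillation. The proof covers every initialization and every ratio of the two nonzero variances. It also determines the constants in the adversarial risk, which were previously known only to lie in intervals.

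## 1 Introduction

When a regression problem has many solutions, the optimizer decides which one is learned (Wilson et al., 2017). Weight placed on a direction in which the data never vary has no effect on the standard risk, but an adversary can exploit it. GD leaves such weight at its initial value. SignGD, a common model of Adam and RMSProp, can change it substantially.

### 1.1 The Robustness Gap between GD and signGD

Ma et al. (2023) quantify this effect for inputs whose three frequency components have variances $(\tilde\sigma_0^2,\tilde\sigma_1^2,0)$. Their main theoretical result is stated in their Sec. 4.2.2 and proved in their Appendices E.7–E.8. For signGD with a constant learning rate $\eta$, it says the following.

1. The relevant weights $\tilde w_0,\tilde w_1$ end within $O(\eta)$ of their targets $\tilde w_0^*,\tilde w_1^*$.
2. After the time $T$ at which $\tilde w_0$ reaches this neighborhood, the irrelevant weight $\tilde w_2$ moves by only $O(\eta)$.
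3. Suppose $\tilde\sigma_1^2/\tilde\sigma_0^2<1/3$, and neglect $\eta$ and the initial weights. Then the displacement $\Delta\tilde w_2$ up to time $T$ and the ratio of the adversarial risks satisfy

$$
|\Delta\tilde w_2|\approx\begin{cases}\sqrt3\,c\,|\tilde w_0^*|,\\[2pt] \dfrac{3\sqrt2\,\tilde\sigma_1^2}{2\tilde\sigma_0^2}\,c\,|\tilde w_1^*|,\end{cases}
\qquad
\frac{\mathcal R_{\rm a}(w^{\rm signGD})}{\mathcal R_{\rm a}(w^{\rm GD})}\approx\begin{cases}1+\dfrac{C_3\,\tilde w_0^{*2}}{\tilde w_0^{*2}+\tilde w_1^{*2}},\\[8pt] 1+\dfrac{C_4\,\tilde w_1^{*2}}{\tilde w_0^{*2}+\tilde w_1^{*2}}.\end{cases}
\tag{1}
$$

The upper lines apply when $|A(0)|<|B(0)|$ and the lower lines when $|A(0)|>|B(0)|$, where $A=\tilde\sigma_0^2(\tilde w_0-\tilde w_0^*)/\sqrt3$ and $B=\tilde\sigma_1^2(\tilde w_1-\tilde w_1^*)/\sqrt2$. The constants satisfy

$$
c\in\Big[\tfrac{\sqrt6}{6},\tfrac{\sqrt6}{3}\Big],\qquad C_3\in\Big[\tfrac12,2\Big],\qquad C_4\in\Big[\tfrac{3\tilde\sigma_1^4}{4\tilde\sigma_0^4},\tfrac{3\tilde\sigma_1^4}{\tilde\sigma_0^4}\Big].
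$$

Their proof, the only one we know, lists 27 sign patterns, of which 13 are feasible. It studies the oscillation through transitions among nine regions. It then studies the descent using six further regions and three subregions.

### 1.2 Contributions

We retain the comparison of $|A|$ with $|B|$ and the split at time $T$ from Ma et al., but assume none of their results. Our contributions are as follows.

- We replace the table of updates by a single recursion (Sec. 3.2.2).
- We replace each partition by a few lines about the same quantity, the sum of the two outer spatial weights (Appendices B.2 and B.3).
- We obtain one formula for $\Delta\tilde w_2$, including its sign and an explicit error bound, for all positive variances. It shows that $c$, $C_3$ and $C_4$ equal the upper endpoints of their intervals (Sec. 3.2.2).

## 2 Background

This section reviews related work on sign-based updates and on periodic orbits, and fixes the frequency basis.

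### 2.1 Optimization with Sign-Based Updates

SignGD replaces each coordinate of the gradient by its sign, with $\operatorname{sign}(0)=0$. Balles and Hennig (2018) discuss its relation to Adam. More recent work identifies the solutions it selects in other models. Vasudeva et al. (2025) treat two-layer networks on Gaussian mixtures. Qu et al. (2026) treat regression on a single input vector with vanishing step sizes, where the dynamics reduce to independent scalar recursions. In our setting the step size is constant and the two relevant errors interact.

### 2.2 Periodic Behavior of Threshold Dynamics

Parallel threshold dynamics with symmetric weights have periods at most two (Goles and Olivos, 1981). Odlyzko and Randall (1987) proved the same for a process in which each vertex of a graph takes a unit step toward the average of its neighbors. Goles and Odlyzko (1988) analyzed that process with an energy function. We borrow the symmetry argument of this literature in Appendix C, where it is needed only for a null set of initializations.

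### 2.3 Frequency Representation

For $v\in\mathbb R^3$, write $\tilde v=Cv$, where

$$
C=\begin{pmatrix}1/\sqrt3&1/\sqrt3&1/\sqrt3\\ 1/\sqrt2&0&-1/\sqrt2\\ 1/\sqrt6&-2/\sqrt6&1/\sqrt6\end{pmatrix}
$$

is the orthogonal matrix of the discrete cosine transform (Ahmed et al., 1974). Coordinates are numbered $0,1,2$. We call those of $v$ spatial coordinates and those of $\tilde v$ frequency coordinates.

## 3 Linear Regression Analysis with an Irrelevant Frequency

We now define the task, derive the dynamics and state the results. The remaining proofs are in the appendices.

### 3.1 Problem Setup

Let $\tilde X\sim\mathcal N(0,\tilde\Sigma)$, where $\tilde\Sigma=\operatorname{diag}(\tilde\sigma_0^2,\tilde\sigma_1^2,0)$ and $\tilde\sigma_0,\tilde\sigma_1>0$. The input $X=C^\top\tilde X$ has covariance $\Sigma=C^\top\tilde\Sigma C$, and its label is $Y=\langle X,w^*\rangle$. Write $e=w-w^*$. For $\epsilon>0$, the standard and adversarial risks are

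$$
\mathcal R_{\rm s}(w)=\tfrac12\mathbb E(\langle X,w\rangle-Y)^2=\tfrac12e^\top\Sigma e,\qquad
\mathcal R_{\rm a}(w)=\tfrac12\mathbb E\max_{\|\Delta x\|_2\le\epsilon}(\langle X+\Delta x,w\rangle-Y)^2 .
$$

The maximum equals $(|\langle X,e\rangle|+\epsilon\|w\|_2)^2$. The triangle inequality in $L^2$ therefore gives

$$
\epsilon\|w\|_2\le\sqrt{2\mathcal R_{\rm a}(w)}\le\epsilon\|w\|_2+\sqrt{2\mathcal R_{\rm s}(w)}. \tag{2}
$$

Thus, when the standard risk is small, robustness is governed by the weight norm.

### 3.2 Learning Dynamics of the Two Algorithms

#### 3.2.1 GD Dynamics

The update $w(t+1)=w(t)-\eta\Sigma e(t)$ gives $\tilde e(t)=(I-\eta\tilde\Sigma)^t\tilde e(0)$. For $0<\eta<2/\max_i\tilde\sigma_i^2$, the iterates converge to $\tilde w^{\rm GD}=(\tilde w_0^*,\tilde w_1^*,\tilde w_2(0))$. This limit has zero standard risk, so (2) gives

$$
\mathcal R_{\rm a}(w^{\rm GD})=\tfrac{\epsilon^2}{2}\big(\tilde w_0^{*2}+\tilde w_1^{*2}+\tilde w_2(0)^2\big). \tag{3}
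$$

#### 3.2.2 SignGD Dynamics

From now on, $w(t+1)=w(t)-\eta s(t)$, where $s(t)=\operatorname{sign}(\Sigma e(t))$. Introduce the rescaled variables

$$
\rho=\frac{3\tilde\sigma_1^2}{\tilde\sigma_0^2},\qquad a=\frac{\sqrt3\,\tilde e_0}{\eta},\qquad b=\frac{\rho\,\tilde e_1}{\sqrt2\,\eta},\qquad z=\sqrt{\frac32}\;\frac{\tilde w_2-\tilde w_2(0)}{\eta}. \tag{4}
$$

Then $(A,B)=\frac{\eta\tilde\sigma_0^2}{3}(a,b)$, and the gradient is

$$
\Sigma e=C^\top\tilde\Sigma\tilde e=\tfrac{\eta\tilde\sigma_0^2}{3}\,(a+b,\ a,\ a-b)^\top .
$$

Call the step from $t$ to $t+1$ *fast* if $|a(t)|>|b(t)|$, *tied* if $|a(t)|=|b(t)|$, and *slow* if $|a(t)|<|b(t)|$. Set $\theta(t)=0,\frac12,1$, respectively. In every case,

$$
s_1=\operatorname{sign}a,\qquad s_0+s_2=2(1-\theta)\operatorname{sign}a,\qquad s_0-s_2=2\theta\operatorname{sign}b .
$$

Multiplying the update by $C$ and using primes for the next iterate, we obtain

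$$
a'=a-(3-2\theta)\operatorname{sign}a,\qquad b'=b-\rho\theta\operatorname{sign}b,\qquad z'=z+\theta\operatorname{sign}a. \tag{5}
$$

The proof rests on the quantity

$$
p=a+z,\qquad\text{which satisfies}\qquad p'=p-3(1-\theta)\operatorname{sign}a. \tag{6}
$$

**Fast steps preserve $z$, and slow steps preserve $p$.** Up to an additive constant, $p$ equals $\frac{3}{2\eta}(w_0+w_2)$. A slow step preserves it because the two outer spatial weights move in opposite directions.

Ties are exceptional. By (5), $a(t)\in a(0)+\mathbb Z$ and $b(t)\in b(0)+\frac\rho2\mathbb Z$. A tie therefore requires $a(0)+b(0)$ or $a(0)-b(0)$ to lie in the countable set $\mathbb Z+\frac\rho2\mathbb Z$. This has probability zero when $w(0)$ has a density.

**Theorem 3.1.** *Let $\eta>0$ and $w(0)\in\mathbb R^3$ be arbitrary, and define*

$$
\delta=\operatorname{sign}(\tilde e_0(0))\,\min\Big\{\sqrt2\,|\tilde e_0(0)|,\ \frac{\min\{1,\rho\}}{\sqrt3}\,|\tilde e_1(0)|\Big\}.
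$$

*The first time $T$ with $|\tilde e_0(T)|\le\sqrt3\,\eta$ is finite, and the following hold.*

1. *We have $|\tilde e_0(t)|\le\sqrt3\,\eta$ for all $t\ge T$, and $|\tilde e_1(t)|\le\sqrt2\max\{1,3/\rho\}\,\eta$ for all large $t$.*
2. *We have $|\tilde w_2(t)-\tilde w_2(T)|\le K\eta$ for all $t\ge T$, and $w(t+2)=w(t)$ for all large $t$. One may take $K=5$ if no step is tied, and $K=82$ in general.*
3. *The displacement $\Delta\tilde w_2=\tilde w_2(T)-\tilde w_2(0)$ satisfies $|\Delta\tilde w_2-\delta|\le\max\{6,\rho\}\,\eta$.*

In the next statement, the variances, $w^*$ and $\epsilon$ are fixed. The error terms are uniform for $\eta$ and $w(0)$ in bounded sets.

**Corollary 3.2.** *For all large $t$, the signGD iterates satisfy*

$$
\mathcal R_{\rm s}(w(t))\le\Big(\tfrac32\tilde\sigma_0^2+\max\{1,9/\rho^2\}\,\tilde\sigma_1^2\Big)\eta^2, \tag{7}
$$

$$
\mathcal R_{\rm a}(w(t))=\tfrac{\epsilon^2}{2}\Big(\tilde w_0^{*2}+\tilde w_1^{*2}+(\tilde w_2(0)+\delta)^2\Big)+O(\eta). \tag{8}
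$$

*If $(\tilde w_0^*,\tilde w_1^*)\ne(0,0)$, then also*

$$
\frac{\mathcal R_{\rm a}(w(t))}{\mathcal R_{\rm a}(w^{\rm GD})}=1+\frac{\min\big\{2\tilde w_0^{*2},\ \frac13\min\{1,\rho^2\}\,\tilde w_1^{*2}\big\}}{\tilde w_0^{*2}+\tilde w_1^{*2}}+O\big(\eta+\|w(0)\|_2\big). \tag{9}
$$

*In particular, if both relevant targets are nonzero, GD has strictly smaller adversarial risk for all sufficiently small $\eta$ and $w(0)$.*

To recover (1), note that its variance assumption is $\rho<1$. In this range, the first entry of the minimum defining $\delta$ is the smaller one exactly when $|A(0)|<|B(0)|$. Hence (1) holds with

$$
c=\frac{\sqrt6}{3},\qquad C_3=2,\qquad C_4=\frac{3\tilde\sigma_1^4}{\tilde\sigma_0^4}.
$$

**Remark 3.3 (form of the error terms).** Start from $(a,b)=(\frac12,\frac14)$. Every step is fast, $a$ alternates between $\frac12$ and $-\frac52$, and $\tilde e_1$ stays at $\sqrt2\eta/(4\rho)$. Nearby starting points behave in the same way. The dependence on $\rho$ in part 1 is therefore necessary, and the explicit bounds $2\eta/\sqrt3$ and $\sqrt2\eta$ in Remark E.5 of Ma et al. do not hold in general. For positive targets, the errors in this example add a term of order $\eta$ to $\|w(t)\|_2^2$ at even times. The remainder in the adversarial risk, written as $O(\eta^2)$ in their appendix, must thus be $O(\eta)$. Neither correction affects statements 1–3 of Sec. 1.1.

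#### 3.2.3 Comparison with the Reported Experiment

Ma et al. simulate the case $(\tilde\sigma_0^2,\tilde\sigma_1^2)=(0.01,0.0025)$ and $(\tilde w_0^*,\tilde w_1^*)=(5,10)$. Their analysis places the risk ratio in $[1.04,1.15]$, and they measure $1.146$ using sampled gradients. Here $\rho=3/4$, so the leading term of (9) is $1+18.75/125=1.15$.

## 4 Conclusions

We derived the robustness gap between GD and signGD from one recursion and the quantity $p$. During the descent, $p$ is monotone and determines the irrelevant weight. During the oscillation, its conservation under slow steps prevents further drift.

The argument has the same scope as the result it reproves: a linear model in three dimensions, trained with population gradients. It does not address sampling noise or the memory terms of Adam, and we have not optimized the constants in the error bounds. A natural next question is whether the displacement has a similarly explicit form in higher dimensions.

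## A Summary of the Appendices

Appendix B proves the three parts of Theorem 3.1 in order, followed by Corollary 3.2. Only part 2 uses the absence of ties. Appendix B is therefore a complete proof for initializations drawn from a density, as in Proposition E.1 of Ma et al. Appendix C extends part 2 to the remaining initializations.

## B Analysis of the signGD Recursion

### B.1 Dynamics of $\tilde e_0$ and $\tilde e_1$

Consider a step $r\mapsto r-h\operatorname{sign}r$ with $0\le h\le H$. It maps $[-H,H]$ into itself, and outside this interval it lowers $|r|$ by $h$. This observation also underlies Lemma E.2 of Ma et al.

For $a$, the step lengths lie in $[1,3]$. Hence $T$, the first time with $|a|\le3$, is finite, and $|a(t)|\le3$ for all $t\ge T$.

For $b$, the step length is zero on fast steps and lies in $[\rho/2,\rho]$ otherwise. If infinitely many steps are not fast, then eventually $|b|\le\rho$. Otherwise all late steps are fast, which means that $|b|<|a|\le3$. In both cases, eventually $|b|\le\max\{\rho,3\}$. By (4), this proves part 1. ∎

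### B.2 Dynamics of $\tilde w_2$ after Time $T$

The two-cycle in the next proof appears in regions $R_{22}$ and $R_{31}$ of Ma et al. The simplification is that, once $|a|\le3/2$, *every* fast step starts such a cycle.

**Lemma B.1.** *Let $T\le t_0\le t_1$. If no step in $[t_0,t_1)$ is tied, then $|z(t_1)-z(t_0)|\le5$. If no step from $t_0$ onward is tied, then $w(t+2)=w(t)$ for all large $t$.*

*Proof.* When $3/2<|a|\le3$, a fast step brings $|a|$ below $3/2$, and a slow step lowers it by $1$. So $|a|\le3/2$ after at most two steps, during which $z$ moves by at most $2$.

Now suppose $|a|\le3/2$. A slow step keeps $|a|\le3/2$ and preserves $p=a+z$. Thus $z$ stays within $3$ of its current value for as long as the steps are slow.

The first fast step, if there is one, fixes $b$ and $z$, reverses the sign of $a$, and gives

$$
|a'|=3-|a|\ge|a|>|b|.
$$

The next step is therefore also fast and undoes it. This two-cycle repeats forever, with $z$ constant. The bound $2+3=5$ follows.

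It remains to check periodicity when all later steps are slow. Then $a$ and $b$ each follow $r\mapsto r-h\operatorname{sign}r$ with a fixed $h>0$. Such a sequence reaches $(-h,h)$ and then repeats every two steps. So does $z=p-a$, since $p$ is constant. ∎

By (4), Lemma B.1 proves part 2 when there are no ties.

### B.3 The Displacement $\Delta\tilde w_2$

Put $\beta=|b(0)|$, $m=\beta/\max\{1,\rho\}$ and $D=\min\{|a(0)|,m\}$. The recursion (5) is invariant under $(a,z)\mapsto(-a,-z)$, so we may assume $a(0)\ge0$.

**Lemma B.2.** *We have $D-6\le z(T)\le D+\rho$.*

*Proof.* Since steps in $a$ have length at most $3$, we have $a(t)>3$ for $t<T$ and $0\le a(T)\le3$. Before time $T$, each step therefore raises $z$ by $\theta$ and lowers $p$ by $3(1-\theta)$. It also moves $b$ by $\rho\theta$ in the direction of zero. As $z(0)=0$, for $t\le T$ we get

$$
|b(t)|\ge\beta-\rho z(t),\qquad\text{with equality if } z(t)\le\beta/\rho. \tag{10}
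$$

*Lower bound.* The quantity $p$ can fall only when $a\ge|b|$. At such a time, (10) gives

$$
p\ge|b|+z\ge\frac{|b|+\rho z}{\max\{1,\rho\}}\ge m .
$$

Each fall is at most $3$, so $p(T)\ge\min\{a(0),m-3\}\ge D-3$. Hence $z(T)=p(T)-a(T)\ge D-6$.

*Upper bound.* For every $t\le T$ we have $z(T)\le p(T)\le p(t)$. Taking $t=0$ gives $z(T)\le a(0)$. If $z$ rises at a step $t<T$, then $a(t)\le|b(t)|$, and so

$$
z(T)\le z(t)+|b(t)|. \tag{11}
$$

At the first step that raises $z$, we have $z(t)=0$ and $|b(t)|=\beta$. Thus (11) gives $z(T)\le\beta$.

At the step that takes $z$ above $\beta/\rho$, we have $\beta/\rho-1<z(t)\le\beta/\rho$, so $|b(t)|<\rho$ by (10). Thus (11) gives $z(T)\le\beta/\rho+\rho$.

If either of these steps does not occur before $T$, the corresponding bound holds trivially. Altogether,

$$
z(T)\le\min\{a(0),\ \beta,\ \beta/\rho+\rho\}\le D+\rho. \qquad ∎
$$

By (4), $\Delta\tilde w_2=\sqrt{2/3}\,\eta\,z(T)$ and $\delta=\sqrt{2/3}\,\eta\operatorname{sign}(a(0))\,D$. Lemma B.2 therefore proves part 3.

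### B.4 Derivation of Corollary 3.2

Substituting part 1 into $\mathcal R_{\rm s}=\frac12(\tilde\sigma_0^2\tilde e_0^2+\tilde\sigma_1^2\tilde e_1^2)$ gives (7). The three parts together show that, for all large $t$,

$$
\tilde w(t)=(\tilde w_0^*,\ \tilde w_1^*,\ \tilde w_2(0)+\delta)+O(\eta).
$$

Combining this with (2) and (7) gives (8). Finally, $\tilde e_i(0)=-\tilde w_i^*+O(\|w(0)\|_2)$, so

$$
(\tilde w_2(0)+\delta)^2=\min\big\{2\tilde w_0^{*2},\ \tfrac13\min\{1,\rho^2\}\,\tilde w_1^{*2}\big\}+O(\|w(0)\|_2).
$$

Dividing (8) by (3) gives (9). ∎

## C Trajectories with Tied Steps

The following lemma adapts the period-two argument cited in Sec. 2.2.

**Lemma C.1.** *If $(a,b)$ takes the same value at times $t_0<t_1$, then $w(t+2)=w(t)$ for all $t\ge t_0$.*

*Proof.* By (5), the pair $(a,b)$ is periodic from $t_0$ onward. So are $g=\Sigma e$, $s=\operatorname{sign}g$ and $\mathcal R_{\rm s}$, which are functions of this pair. Since $\Sigma$ is symmetric,

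$$
\mathcal R_{\rm s}(w(t))-\mathcal R_{\rm s}(w(t+1))=\tfrac\eta2\,\langle s(t),\,g(t)+g(t+1)\rangle .
$$

Summing over a period and shifting the index in the terms $\langle s(t),g(t)\rangle$ gives

$$
0=\sum_{t=t_0}^{t_1-1}\sum_{i=0}^{2}\Big(|g_i(t+1)|+s_i(t)\,g_i(t+1)\Big).
$$

Every summand is nonnegative, so every summand vanishes. Thus $s_i(t+1)\ne0$ implies $s_i(t)=-s_i(t+1)$. Going backward around the cycle shows that each $s_i$ either vanishes throughout or alternates in sign. Hence $s(t)+s(t+1)=0$ for all $t\ge t_0$. ∎

We can now finish part 2. At a tied step $t\ge T$, we have $a\in(a(0)+\mathbb Z)\cap[-3,3]$ and $b=\pm a$. There are at most $14$ such pairs.

Suppose at most $14$ steps from $T$ onward are tied. Each moves $z$ by at most $\frac12$, and they leave at most $15$ intervals without ties. Lemma B.1 then gives $w(t+2)=w(t)$ for all large $t$, and

$$
|z(t)-z(T)|\le15\cdot5+14\cdot\tfrac12=82\qquad\text{for all } t\ge T.
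$$

Otherwise, two of the first $15$ ties from $T$ onward, at times $t_0<t_1$, share the same pair $(a,b)$. Lemma C.1 gives $w(t+2)=w(t)$ for $t\ge t_0$. Every value of $z$ after $T$ is then attained between times $T$ and $t_0+1$. At most $14$ steps in this range are tied, so the same bound applies. ∎
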